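# When Leave-One-Out Can Be Trusted: Guarantees for Selective Node Labeling on Every Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective node labeling predicts only those labels in a network that can be predicted accurately. When labels are scarce, it is tempting to use the same $k$ labels twice: once to predict, and once, by leaving each out in turn, to decide which predictions to keep. We determine when this is sound. We assume that the observed nodes are sampled at random, and assume nothing about the graph or its true labels.

Call a method *homophilic* if observing a label never helps a different label and never hurts that label. Inference in two-label attractive Markov random fields is homophilic, and so is label propagation with any number of labels. For every such method, plain leave-one-out certifies the expected number of errors as well as $k$ fresh labels would, up to an optimal factor of 2. It also estimates the error rate within $O(k^{-1/4})$, which is optimal.

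With three labels, exact inference in an attractive field can defeat leave-one-out completely. Every confident leave-one-out prediction can be right while most confident deployed predictions are wrong. We give a check that restores a precision guarantee for every prediction method.

**Keywords:** selective prediction; leave-one-out; graphical models; distribution-free guarantees

## 1. INTRODUCTION

Chaudhari, Avadhanula and Sarawagi [4] posed the following problem: given a network with a few known labels and a target $\sigma$, label as many nodes as possible with accuracy at least $\sigma$. Their solution trains a confidence model on leave-one-out (LOO) inferences at the observed nodes. In their experiments this beat reserving part of the labels for calibration.

They describe the LOO training set as unbiased. Unbiasedness, however, is a statement about averages over many samples. A user has one sample, and its $k$ LOO predictions are computed from one another's labels. In a network with hubs or strong edges, one label can move every other prediction. So it is not clear that a threshold that looks safe on the LOO predictions is safe on the remaining nodes.

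We prove four results. In each, the graph and the labeling are arbitrary, so the model used for inference may be wrong.

1. **Few predictions.** Take a homophilic method and lower its threshold as far as $r$ LOO errors allow. The expected fraction of unobserved nodes labeled wrongly is at most $2(r+1)/(k+1)$. For a single target label the factor 2 disappears (Theorem 5.1).
2. **Any method.** Discard each prediction that hinges on more than $d$ individual labels. Then the bound $(r+d+1+\sqrt{2rd})/(k+1)$ holds for every method. This gives an algorithm with expected precision at least $\sigma$ and no held-out labels (Theorem 5.2).
3. **Many predictions.** For a homophilic method, LOO estimates the rates of right and wrong predictions with mean squared error $O(k^{-1/2})$, whatever the number of labels. This order is optimal (Theorem 5.3).
4. **Two labels versus three.** Exact inference in an attractive Markov random field (MRF) is homophilic with two labels. With three or more, it can violate the first bound by a factor of order $k$ (Theorem 6.1).

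Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes homophilic methods and the algorithm. Section 5 proves the guarantees, Section 6 gives the counterexample, and Section 7 concludes.

## 2. PROBLEM SETUP AND NOTATIONS

Let $G=(V,E)$ have $n$ nodes. Each node $u$ has a fixed label $c_u$ from a set of $m\ge2$ labels. The observed set $O$ is a uniformly random $k$-subset of $V$, with $1\le k<n$. In Section 5.3 we instead observe each node independently with probability $p$. Conditioned on $|O|$, that is the first model. We write $O+j$ and $O-j$ for adding and removing a node.

A *scorer* assigns a number $s_u(\ell\mid O)$ to each $u\notin O$ and each label $\ell$. It may use the graph, any features, and the labels on $O$. At threshold $\tau$, it predicts the highest-scoring label of $u$ if that score exceeds $\tau$, and abstains otherwise. Define
$$e_u(O)=\max_{\ell\ne c_u}s_u(\ell\mid O),$$
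$$L(O,\tau)=\#\{i\in O: e_i(O-i)>\tau\},\qquad W(O,\tau)=\#\{u\notin O:e_u(O)>\tau\}.$$

The count $L$ of *LOO errors* is observable. The count $W$ is not, and it bounds the number of wrong deployed predictions. It equals that number when the scores are probabilities and $\tau\ge1/2$. For $0\le r<k$, let $\tau_r(O)$ be the smallest threshold with $L(O,\tau)\le r$.

An *attractive MRF* is a distribution
$$\Pr(\mathbf x)\propto\prod_u\psi_u(x_u)\prod_{(u,v)\in E}\alpha_{uv}^{\mathbf 1[x_u=x_v]},\qquad \psi_u>0,\quad\alpha_{uv}\ge1.$$
This is the model of [4].

## 3. EXISTING/RELATED APPROACHES

### 3.1 Calibration by exchangeability

Conformal methods for graphs [13, 20] and for selection [14] reserve labels for calibration. With $h$ reserved labels, the threshold that allows $r$ calibration errors has expected error rate at most $(r+1)/(h+1)$. Bai and Jin [1] avoid the split by changing how the scores are trained.

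Barber et al. [2] show that plain LOO calibration has no general guarantee. Their jackknife+ loses a factor of 2, and their more conservative jackknife-minmax loses none. Both evaluate all $k$ LOO models at each test point. Hennhöfer and Preisach [12] study LOO control of false discoveries empirically, without a finite-sample guarantee.

Our counting arguments follow the pairwise comparison method of [2], and the case $d=0$ of our check is essentially jackknife-minmax. For homophilic scorers we need no check: each LOO model is evaluated only at its own left-out node.

### 3.2 Stability-based analysis

Rogers and Wagner [19] and Devroye and Wagner [6, 7] bound the variance of LOO through the effect of one example on a prediction. They obtain distribution-free bounds for local rules and for certain kernel rules. Most later work takes stability as a hypothesis [3, 15]. Majority vote is a standard hard case [15, 17].

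We derive stability from a sign condition. The tools are the influence bound for monotone functions and the level-one inequality [18], adapted so that the number of labels does not enter.

## 4. OUR APPROACH

### 4.1 Homophilic scorers

A scorer is **homophilic** if, for all $O$, all distinct $u,j\notin O$ and all $\ell$,
$$s_u(\ell\mid O+j)\le s_u(\ell\mid O)\ \text{ if }c_j\neq\ell,\qquad s_u(\ell\mid O+j)\ge s_u(\ell\mid O)\ \text{ if }c_j=\ell.\tag{1}$$
This is a property of the method, and the true labels need not show any homophily. It puts no limit on how far one label can move a score.

**Lemma 4.1** The following scorers are homophilic when their parameters do not depend on $O$.

- (a) Exact marginals in a two-label attractive MRF.
- (b) Loopy belief propagation in such an MRF, with a fixed initialization, schedule and number of steps.
- (c) For any $m$, weighted votes $\sum_{j\in O,\,c_j=\ell}\omega_{uj}\big/\big(\omega_0+\sum_{j\in O}\omega_{uj}\big)$ with $\omega_{uj}\ge0$ and $\omega_0>0$.
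- (d) For any $m$, harmonic label propagation [21]: the probability that a random walk from $u$ first meets $O$ at a node labeled $\ell$.
- (e) For any $m$, one-versus-rest inference in an attractive MRF without node potentials:
$$s_u(\ell\mid O)=\Pr\big(x_u=\ell\ \big|\ \mathbf 1[x_j=\ell]=\mathbf 1[c_j=\ell]\text{ for all }j\in O\big).$$

Each may be run on a pruned graph that depends on $u$ but not on $O$.

*Proof.* We use the FKG inequality [8]: if a positive weight on subsets satisfies $w(A\cup B)w(A\cap B)\ge w(A)w(B)$, then increasing events are positively correlated. This lattice condition survives conditioning on the membership of some nodes. So (1) holds in (a) and (e) once the law of $A=\{v:x_v=\ell\}$ satisfies it. In (a), each factor of the MRF does.

In (e), the condition is a known property of the fuzzy Potts model [11], and we recall why. Let $J_{uv}=\log\alpha_{uv}$, and let $J^B$ keep only the couplings inside $B$. Let $\Phi(J)$ be the mean of $\exp\sum J_{uv}\mathbf 1[x_u=x_v]$ under independent uniform labels from a set of size $m-1$. Then
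$$w(A)=(m-1)^{n-|A|}\,\Phi(J^{V\setminus A})\prod_{(u,v)\subset A}\alpha_{uv}.$$
The function $\log\Phi$ is nondecreasing. It is also supermodular, because edge agreement indicators have nonnegative covariances in an attractive MRF without node potentials [10]. Since $J^{B\cup B'}\ge J^B\vee J^{B'}$ and $J^{B\cap B'}=J^B\wedge J^{B'}$, each factor of $w$ satisfies the lattice condition.

In (b), an incoming log-odds $h$ produces the message $\log\frac{\alpha e^h+1}{e^h+\alpha}$, which is nondecreasing in $h$. Induction on the steps gives (1). Part (c) is immediate. In (d), adding $j$ changes the first label met by a walk only by replacing it with $c_j$. ∎

### 4.2 Certified selection

The algorithm has two modes. The *homophilic mode* uses $B(r)=2(r+1)$.

The *general mode* accepts any scorer, including one that retrains its parameters on each observed set. Call $j\in O$ *pivotal* for a prediction $(u,\ell)$ at threshold $\tau$ if $s_u(\ell\mid O-j)\le\tau$. This mode fixes an integer $d\ge0$ and uses
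$$B(r)=r+d+1+\sqrt{2rd}.$$
When $d\ll r$, this is close to the value $r+1$ that fresh calibration labels would give.

The error budget may depend on the data through any rule $\rho$ that maps a labeled $(k-1)$-set to $\{0,\dots,k-1\}$. A constant rule requires no extra inference.

**Algorithm 1** Certified selection.

1. Compute $e_i(O-i)$ for each $i\in O$.
2. Set $r^-=\min_{j\in O}\rho(O-j)$ and $r^+=\max_{j\in O}\rho(O-j)$.
3. Choose any $\tau\ge\tau_{r^-}(O)$. Let $P$ be the set of predictions at threshold $\tau$ on $V\setminus O$.
4. In the general mode, remove from $P$ each prediction with more than $d$ pivotal nodes.
5. Return $P$ if $B(r^+)\frac{n-k}{k+1}\le(1-\sigma)|P|$. Otherwise return nothing.

## 5. GUARANTEES

We proceed in three stages: plain LOO for homophilic scorers, then Algorithm 1, and then two-sided estimation.

The first two stages use an exchange identity. If $T$ is a uniformly random $(k+1)$-subset, then for any function $F$,
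$$\mathbb E\sum_{u\notin O}F(u,O)=\frac{n-k}{k+1}\ \mathbb E\sum_{i\in T}F(i,T-i).\tag{2}$$
Both sides equal $\binom nk^{-1}$ times the sum of $F$ over all pairs $(u,O)$ with $u\notin O$.

### 5.1 Homophilic scorers

**Lemma 5.1** Fix a $(k+1)$-set $T$ and thresholds $t_i$ with $L(T-i,t_i)\le r$ for all $i\in T$. Let $I=\{i\in T:e_i(T-i)>t_i\}$. If the scorer is homophilic, then $|I|\le2(r+1)$.

*Proof.* For $i\in I$, choose a label $\ell_i\ne c_i$ with $s_i(\ell_i\mid T-i)>t_i$. Suppose that $i,j\in I$ are distinct, $t_j\le t_i$ and $c_j\ne\ell_i$. By (1),
$$s_i(\ell_i\mid T-j-i)\ge s_i(\ell_i\mid T-i)>t_i\ge t_j.\tag{3}$$
So $i$ is counted in $L(T-j,t_j)$.

Let $j$ have the smallest threshold in $I$. Split $I$ into
$$I_1=\{i\in I:\ell_i\ne c_j\},\qquad I_2=\{i\in I:\ell_i=c_j\}.$$
By (3), every member of $I_1$ other than $j$ is counted in $L(T-j,t_j)$. Hence $|I_1|\le r+1$.

If $I_2$ is nonempty, let $j'$ have the smallest threshold in $I_2$. For every $i\in I_2$ we have $\ell_i=\ell_{j'}\ne c_{j'}$. So (3) applies with $j'$, and $|I_2|\le r+1$. ∎

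**Theorem 5.1** For every graph, labeling and homophilic scorer, and every $0\le r<k$,
$$\mathbb E\,W(O,\tau_r(O))\le 2(r+1)\,\frac{n-k}{k+1}.\tag{4}$$
For every fixed $\tau$,
$$\mathbb E\,\frac{W(O,\tau)}{1+L(O,\tau)}\le 2\,\frac{n-k}{k+1}.\tag{5}$$
If only one label is scored, the others having score $-\infty$, both bounds hold without the factor 2. In general, the constant 2 in (4) cannot be reduced.

*Proof.* Bound (4) follows from (2) and Lemma 5.1 with $t_i=\tau_r(T-i)$.

For (5), define $I$ and $\ell_i$ as before, with every $t_i=\tau$. Let $n_\ell=\#\{i\in I:\ell_i=\ell\}$. By (3), and because $\ell_j\neq c_j$,
$$1+L(T-j,\tau)\ge|I|-n_{c_j}\qquad(j\in I).$$
Let $a$ maximize $n_a$.

- Each of the $n_a$ nodes $j$ with $\ell_j=a$ has $c_j\ne a$, so the right side is at least $n_a$.
- For each of the other $|I|-n_a$ nodes, the right side is at least $|I|-n_a$.

Thus $\sum_{j\in I}1/(1+L(T-j,\tau))\le2$, and (2) gives (5).

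If only one label is scored, then all $\ell_i$ are equal. The set $I_2$ and the second group above are then empty, which removes the factor 2.

For sharpness, take $k\ge2$ and a complete graph with distinct positive edge weights $\omega_{uj}$ and all labels distinct. Use the nearest-neighbor scorer $s_u(\ell\mid O)=\max\{\omega_{uj}:j\in O,\ c_j=\ell\}$, with $\max\emptyset=0$. It is homophilic, and $\tau_0(O)$ is the heaviest weight inside $O$. A node $u$ is labeled, always wrongly, exactly when it is one of the two ends of the heaviest edge in $O+u$. So (4) is an equality for $r=0$. ∎

The threshold in (4) is chosen from the data. The bound is unchanged if a strictly increasing confidence model is first fitted to the LOO scores, since such a model preserves their order.

### 5.2 Arbitrary scorers

**Lemma 5.2** Let $T$, $t_i$ and $r$ be as in Lemma 5.1, for any scorer. Let $I$ be the set of $i\in T$ for which some $\ell_i\ne c_i$ satisfies
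$$s_i(\ell_i\mid T-i)>t_i,\qquad\#\{j\in T-i:s_i(\ell_i\mid T-i-j)\le t_i\}\le d.$$
Then $|I|\le r+d+1+\sqrt{2rd}$.

*Proof.* Number $I$ as $1,\dots,N$ in nondecreasing order of threshold. We may assume $N>r+d+1$.

Take $j<i$. If $s_i(\ell_i\mid T-i-j)\le t_i$, charge the pair to $i$. Otherwise this score exceeds $t_i\ge t_j$, so $i$ is counted in $L(T-j,t_j)$, and we charge the pair to $j$. Therefore
$$\binom N2\le\sum_{i}\min(d,i-1)+\sum_j\min(r,N-j)=(r+d)N-\binom{d+1}2-\binom{r+1}2.$$
With $x=N-r-d$, this reads $x(x-1)\le2rd$. Hence $x\le1+\sqrt{2rd}$. ∎

Lemma 5.2 and (2) give the second bound stated in the introduction.

**Theorem 5.2** Run Algorithm 1 in the general mode with any scorer, or in the homophilic mode with a homophilic scorer. On every graph and labeling, the expected fraction of wrong predictions in its output is at most $1-\sigma$. An empty output counts as fraction zero.

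*Proof.* Let $F(u,O)$ indicate that $P$ contains a wrong prediction at $u$ after step 4. By step 5, the fraction of wrong predictions in the output is at most
$$(1-\sigma)\,\frac{k+1}{n-k}\sum_{u\notin O}\frac{F(u,O)}{B(r^+(O))}.$$
By (2), it is enough to prove, for every $T$, that
$$\sum_{i\in T}\frac{F(i,T-i)}{B(r^+(T-i))}\le1.\tag{6}$$

Let $r^*=\max_{j\in T}r^-(T-j)$. For $i\ne j$,
$$r^-(T-j)\le\rho(T-i-j)\le r^+(T-i),$$
and $r^-(T-i)\le r^+(T-i)$ holds trivially. So every denominator in (6) is at least $B(r^*)$.

The threshold chosen on each $T-i$ allows at most $r^*$ LOO errors. By Lemma 5.1 or Lemma 5.2, at most $B(r^*)$ numerators are nonzero. This proves (6). ∎

### 5.3 Two-sided estimation

The preceding bounds limit how optimistic LOO can be. To select nearly as many nodes as possible, we also need LOO not to be pessimistic.

Let $\xi_u=\mathbf 1[u\in O]$ be independent with mean $p\in(0,1)$. Put $q=1-p$, $k=pn$ and $\kappa=pqn$. Fix a homophilic scorer and a threshold $\tau$ that at most one label of a node can exceed. This is automatic for probabilities when $\tau\ge1/2$.

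Let $f_u$ indicate a wrong prediction at $u$ from the labels on $O-u$. Everything below also holds if $f_u$ indicates a right prediction. Define the LOO, deployed and mean rates
$$\hat\varepsilon=\frac1{pn}\sum_{u\in O}f_u,\qquad\tilde\varepsilon=\frac1{qn}\sum_{u\notin O}f_u,\qquad\varepsilon=\frac1n\sum_u\mathbb Ef_u.$$
We may assume $\varepsilon>0$. Put
$$\lambda=\log(2/\varepsilon),\qquad\eta=\max\big(\sqrt{\lambda/\kappa},\ \lambda/\kappa\big).$$
For a function $g$ of $O$, write $\Delta_vg=g(O+v)-g(O-v)$.

**Lemma 5.3** $\ \displaystyle\frac1{n^2}\sum_{u\ne v}\mathbb E|\Delta_vf_u|\le6\varepsilon\eta.$

*Proof.* Fix $u$. Write $f_u=\sum_\ell g_\ell$, where $g_\ell$ indicates that $f_u=1$ and the prediction is $\ell$. Each $g_\ell$ is either identically zero or equal to $\mathbf 1[s_u(\ell\mid O-u)>\tau]$. By (1), $\Delta_vg_{c_v}\ge0$, and $\Delta_vg_\ell\le0$ for the other labels. Hence
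$$|\Delta_vf_u|\le2\Delta_vg_{c_v}-\Delta_vf_u.$$
Let $X_\ell=\sum_{v\ne u:\,c_v=\ell}(\xi_v-p)$ and $X=\sum_\ell X_\ell$. Since $pq\,\mathbb E\Delta_vg=\mathbb E[(\xi_v-p)g]$,
$$pq\sum_{v\ne u}\mathbb E|\Delta_vf_u|\le2\sum_\ell\mathbb E[g_\ell X_\ell]-\mathbb E[f_uX].\tag{7}$$

Now choose $u$ uniformly at random, so that $\{f_u=1\}$ has probability $\varepsilon$. On that event, let $Y=X_\ell$ for the predicted label $\ell$, and let $y$ be the conditional mean of $Y$.

For $0<\theta\le1$, the function $\phi(x)=e^{\theta x}-1-\theta x$ is convex and nonnegative. Also $\mathbb Ee^{\pm\theta(\xi_v-p)}\le e^{pq\theta^2}$. Jensen's inequality gives
$$\varepsilon\,\phi(y)\le\sum_\ell\mathbb E\phi(X_\ell)\le\sum_\ell\big(e^{pq\,n_\ell\theta^2}-1\big)\le e^{\kappa\theta^2}-1,$$
where $n_\ell$ is now the number of nodes labeled $\ell$. The last step uses the superadditivity of $e^t-1$, and it is where the number of labels drops out.

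Since $\theta y\le e^{\theta y}/2$, we obtain $e^{\theta y}\le2e^{\kappa\theta^2}/\varepsilon$. That is, $y\le\kappa\theta+\lambda/\theta$. Taking $\theta=\min(1,\sqrt{\lambda/\kappa})$ gives $y\le2\kappa\eta$. The same argument bounds the conditional mean of $-X$ by $2\kappa\eta$.

So the average of (7) over $u$ is at most $6\varepsilon\kappa\eta$. Divide by $\kappa$. ∎

**Theorem 5.3** For every graph, labeling and homophilic scorer, with $\tau$ as above,
$$\mathbb E(\hat\varepsilon-\tilde\varepsilon)^2\le8\varepsilon\eta.$$
In particular, this is at most $7/\sqrt\kappa$ when $\kappa\ge1$. For $p\le1/2$, the resulting order $k^{-1/2}$ is optimal.

*Proof.* We have $\hat\varepsilon-\tilde\varepsilon=\kappa^{-1}\sum_u(\xi_u-p)f_u$, and $f_u$ does not depend on $\xi_u$. For $u\ne v$, conditioning on all other indicators shows that
$$\mathbb E[(\xi_u-p)f_u\,(\xi_v-p)f_v]=(pq)^2\,\mathbb E[\Delta_vf_u\,\Delta_uf_v].$$
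Since $|\Delta_uf_v|\le1$, Lemma 5.3 gives
$$\mathbb E(\hat\varepsilon-\tilde\varepsilon)^2\le\varepsilon/\kappa+6\varepsilon\eta\le8\varepsilon\eta,$$
using $\lambda\ge\log2$. The second bound follows because $\varepsilon\sqrt\lambda$ and $\varepsilon\lambda$ are both below $7/8$.

For optimality, take two classes of size $n/2$ and $k\ge16$. Score each label by its observed count minus the other label's, and let $\tau=0$.

By Chebyshev's inequality, each count lies within $\sqrt k$ of $k/2$ with probability at least $1/2$. The two counts are independent and identically distributed. By Cauchy–Schwarz, they tie in this range with probability at least $1/(8\sqrt k+4)$. On a tie, every LOO prediction is wrong and no deployed prediction is made, so $\hat\varepsilon-\tilde\varepsilon\ge1/2$. ∎

**Corollary 5.1** Let $\kappa\ge1$. Fix $t$ thresholds as above, a coverage $s>0$, and $0<\delta<1/2$. With probability at least $1-14t/(\delta^2s^2\sqrt\kappa)$, LOO precision and deployed precision differ by at most $\delta$ at every one of these thresholds whose LOO or deployed prediction rate is at least $s$.

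*Proof.* By Theorem 5.3 and Markov's inequality, with the stated probability all $2t$ right and wrong rates are estimated within $\delta s$. If $|a-a'|\le\delta s$ and $|b-b'|\le\delta s$, then
$$\left|\frac a{a+b}-\frac{a'}{a'+b'}\right|\le\frac{\delta s}{\max(a+b,\ a'+b')}.\qquad∎$$

On this event, choose the lowest listed threshold with deployed prediction rate at least $s$ and LOO precision at least $\sigma+\delta$. Its deployed precision is at least $\sigma$. It selects at least as many nodes as any listed threshold with that coverage and deployed precision at least $\sigma+2\delta$.

## 6. FAILURE WITH THREE LABELS

With three labels, observing one label can shift probability from a second label to a third. We show that this is enough to break plain LOO.

The graph encodes a random linear code with one redundant observation. Our gadgets follow the idea behind hardness proofs for multiterminal cut [5] and for Potts models with fields [9].

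A *gadget* has nonnegative integer edge weights and integer node costs. Its energy is the sum of its node costs and the weights of its edges with unequal labels. It *expresses* a relation on some of its nodes if restriction maps its minimum-energy labelings bijectively onto that relation.

Gluing gadgets along these nodes expresses the conjunction of their relations, provided that it is satisfiable. A large node cost excludes any unwanted label. So we identify three labels with $\mathbb F_3$ and exclude the rest.

**Lemma 6.1** A nonempty relation on $\mathbb F_3$-valued variables that is decided by a Boolean circuit is expressed by a gadget. Its size, weights and costs are polynomial in the circuit size and the number of variables.

*Proof.* Let $a,b,t$ be the three labels. Join $x$ and $y$ by an edge of weight 2. Give the labels $(a,b,t)$ costs $(2,1,0)$ at $x$ and $(0,1,5)$ at $y$. The minimum energy is 2. It is attained exactly when $y=S_{b,a}(x)$, where $S_{b,a}$ fixes $b$ and sends the other labels to $a$.

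The bits $S_{1,0}(x)$ and $S_{0,1}(x)$ encode $x$. The composition $S_{0,1}\circ S_{2,0}\circ S_{1,2}$ exchanges 0 and 1, which gives NOT.

On bits, a unit edge costs $x+y-2xy$. So
$$2(x-xy'-2xz-2yz+3z)$$
is a gadget energy. Enforce $y'=1-y$ by a sufficiently large constant multiple of the NOT gadget. The energy becomes $2(xy-2xz-2yz+3z)$, which is nonnegative and vanishes exactly when $z=xy$. This gives AND.

Glue one gadget for each gate, and force the output to be 1 by a node cost. ∎

**Theorem 6.1** Fix $m\ge3$ and $\alpha>1$. For every sufficiently large $k$, there are an attractive MRF on $\mathrm{poly}(k)$ nodes, with every $\alpha_{uv}=\alpha$, and a labeling in which at least 99% of edges join equal labels, with the following property. With probability at least $1/4$ over $O$, exact inference satisfies both of these statements.

1. At least $0.6k$ LOO predictions are right with confidence above $0.99$. No LOO inference gives a wrong label probability above $0.34$.
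2. At least 60% of the unobserved nodes are predicted wrongly with confidence above $0.99$.

The same holds without node potentials, with probability at least $1/200$.

*Proof.*

**Construction.** Let $N=k^3$. Draw a matrix $A\in\mathbb F_3^{N\times(k-1)}$ and a vector $b\in\mathbb F_3^N$ uniformly and independently. Take a gadget, with $g$ nodes, that expresses the relation $\{(z,y):y=Az\}$.

Summing out the midpoint of a two-edge path leaves an edge with potential
$$\gamma=\frac{\alpha^2+m-1}{2\alpha+m-2}>1.$$
Let $K$ be the least integer with $\beta=\gamma^K\ge km^g$. Replace each edge of weight $w$ by $Kw$ such paths, and use node potentials $\beta^{-\text{cost}}$. A labeling of the gadget now has weight proportional to $\beta^{-\text{energy}}$.

Choose $Q=\mathrm{poly}(k)$, with $Q\ge N$, so that for every $A$ this model has at most $Q$ nodes and at most $Q$ edges, and any two of its weights have ratio at most $\alpha^Q$. Extend each node $y_t$ to a clique of $M=kQ$ nodes. The true label of clique $t$ is $b_t$, and all other nodes have label 0. All but an $o(1)$ fraction of the edges lie inside cliques.

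With probability $1-o(1)$, the set $O$ consists of $k$ nodes in distinct cliques. Assume this from now on.

**The posterior.** Condition on the labels of $O$ or of some $O-i$. Suppose that $j\ge1$ nodes of a clique differ from its most frequent label. Then at least $jM/m$ clique edges have unequal labels. Compare this with a constant labeling of the clique that agrees with its observed node, if it has one. The posterior probability that the clique is not constant is at most
$$\alpha^Q\sum_{j\ge1}m(mM)^j\alpha^{-jM/m}=o(1/N).$$

Given that all cliques are constant, the gadget has law proportional to $\beta^{-\text{energy}}$, subject to $y_t=b_t$ on the observed cliques. Suppose that the corresponding equations $(Az)_t=b_t$ have a solution. Labelings of nonminimal energy then have total probability at most $m^g/\beta\le1/k$.

So, up to $o(1)$ in total variation, $z$ is uniform on the solutions and clique $t$ carries the label $(Az)_t$.

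**The code.** The observed rows form a uniform $k\times(k-1)$ matrix. It has rank $k-1$ with probability at least $1-\sum_{j\ge2}3^{-j}=5/6$. Given this, the observed equations are solvable with probability $1/3$. Assume both events.

The rows satisfy one linear relation, whose coefficient vector $h$ spans a uniformly random line. With probability $1-o(1)$, at least $0.6k$ entries of $h$ are nonzero. Leave out the observed node of clique $t$.

- If $h_t\ne0$, the other equations determine $(Az)_t=b_t$. The LOO prediction is right with confidence $1-o(1)$.
- If $h_t=0$, row $t$ is outside the span of the others. The LOO marginal is within $o(1)$ of uniform on $\mathbb F_3$.

This gives statement 1.

All $k$ equations together determine $z$. Every unobserved clique is therefore predicted with confidence $1-o(1)$. Its true label is uniform and independent of that prediction. With probability $1-o(1)$, a fraction $2/3-o(1)$ of these predictions are wrong, which gives statement 2.

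Both statements hold with probability at least $5/18-o(1)>1/4$ over $A$, $b$ and $O$. Fix $A$ and $b$ for which the probability over $O$ is at least this average.

**Removing node potentials.** Choose the node costs so that all labels outside $\mathbb F_3$ share the largest cost at each node. Up to an additive constant, each node cost is then $\sum_{\ell\in\mathbb F_3}w_\ell\mathbf 1[x\ne\ell]$ with integers $w_\ell\ge0$. It can be realized by edges to three anchor nodes labeled $0,1,2$. Replace these edges by paths as before, and enlarge $Q$ to cover them.

Extend each anchor to a clique of $2NM/k$ nodes with that true label, and give $A$ only $k-7$ columns. With probability $(2e^{-2})^3-o(1)$, each anchor clique contains exactly two observed nodes. The anchors then stay fixed in every LOO inference, and the argument above applies to the other $k-6$ observations. Finally, $(2e^{-2})^3\cdot5/18>1/200$. ∎

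In the first construction, $\mathbb E\,W(O,\tau_0(O))\ge0.15(n-k)$, whereas (4) would give $2(n-k)/(k+1)$. Without node potentials the expectation is still a constant fraction of $n-k$. On that same model, the one-versus-rest scorer of Lemma 4.1(e) satisfies (4).

## 7. CONCLUSION AND FUTURE WORK

Reusing labels through leave-one-out inference is sound on every graph and labeling when the inference method is homophilic. For exact inference in attractive MRFs, this guarantee holds with two labels and fails with three or more. One-versus-rest inference restores it for models without node potentials, and the pivot check restores it for every method.

These results have three limits.

- They assume uniformly sampled labels, whereas the experiments of [4] sample them in clusters.
- The guarantees at data-dependent thresholds hold in expectation.
- Corollary 5.1 compares the selection with other thresholds of the same scorer, not with all possible algorithms.

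Extending the guarantees to clustered samples is the main open problem.
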